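\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\title[Networks with $r$ neurons and sets of dimension less than $1-2^{-r}$]{A single hidden layer network with $r$ neurons can approximate any continuous function on any compact set of dimension less than $1-2^{-r}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guliyev and Ismailov constructed a smooth sigmoidal activation function with which one neuron approximates every continuous function on a compact subset of the line. On a square, no fixed number of neurons in one hidden layer can do this. We determine how the required number depends on the dimension of the input set. On every compact subset of $\R^d$ of box or packing dimension less than $1-2^{-r}$, $r$ neurons suffice, and their weights can be fixed at random. At dimension $1-2^{-r}$ there is a set on which $r$ neurons fail for all weights and all activation functions. More generally, every continuous function on a compact set of dimension less than $k(1-2^{-r})$ is exactly a sum of $r$ continuous functions of $k$ linear forms each. The case $r=1$ is the Whitney--Ma\~n\'e projection theorem, and the bound is sharp for all $r$ and $k$, even for smooth manifolds. We also prove that a fixed number of neurons suffices on a compact semialgebraic set if and only if its dimension is at most one.
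\end{abstract}

\maketitle

\section{Introduction}

The inputs of a neural network seldom fill a region of the space in which they are recorded. More often they lie on a curve, a surface or a fractal set, and one expects the size of the network to be governed by the dimension of that set. The aim of this paper is to find the exact form of this dependence for networks with one hidden layer whose size may not grow with the required accuracy.

A \emph{single hidden layer feedforward network} with $d$ inputs and $r$ neurons evaluates a function
\begin{equation} \label{eq:net}
c_0+\sum_{i=1}^{r} c_i\,\sigma(w_i\cdot x-\theta_i),
\end{equation}
with \emph{weights} $w_i\in\R^d$, real \emph{thresholds} $\theta_i$, real coefficients $c_i$ and an \emph{activation function} $\sigma\colon\R\to\R$. If $r$ is unrestricted, these functions are dense in $C(K)$ for every compact $K\subset\R^d$. Cybenko \cite{Cybenko} proved this for continuous sigmoidal $\sigma$, and Leshno, Lin, Pinkus and Schocken \cite{Leshno} for all continuous nonpolynomial $\sigma$.

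For fixed $r$ the answer depends on $K$. Guliyev and Ismailov \cite{GI} constructed a smooth, sigmoidal, almost monotone $\sigma$ for which $r=1$ suffices on every compact subset of the line. If $d\ge2$ and $K$ has interior points, then no fixed $r$ suffices for any $\sigma$ (see Lin and Pinkus \cite{Lin}, and the discussion in \cite{GI2}). For this reason the multivariate theory of networks of fixed size, from Maiorov and Pinkus \cite{Maiorov} to the recent work of Cheng, Wang and Wang \cite{Cheng}, uses at least two hidden layers.

The sets lying between these two extremes have been studied through \emph{ridge functions} $g(w\cdot x)$ with prescribed directions $w$. For two directions, Marshall and O'Farrell \cite{Marshall} described density in terms of paths in $K$. For any number of directions, Sternfeld \cite{Sternfeld} characterized exact representation by an inequality for measures on $K$; a combinatorial sufficient condition is studied there and by Sproston and Strauss \cite{Sproston}. Ismailov and Savas \cite{Savas} gave a measure theoretic density criterion for networks with restricted weights. A detailed account of this theory can be found in \cite{Ismailov}. These criteria test a given family of directions. They do not say how many directions a given set needs.

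A quantitative answer for one direction comes from embedding theory. By the fractal version of Whitney's theorem, due to Ma\~n\'e \cite{Mane} and to Sauer, Yorke and Casdagli \cite{Sauer}, a typical linear map into $\R^k$ is injective on a compact set of box dimension less than $k/2$. Thus one neuron suffices below dimension $1/2$. Bara\'nski, Gutman and \'Spiewak \cite{Baranski} showed that $k/2$ can be replaced by $k$ if one discards a set that is null for a given measure. In uniform approximation, however, no point can be discarded.

We ask what is gained by each additional neuron, and we show that it halves the remaining distance to dimension one. Two neurons suffice below dimension $3/4$, three below $7/8$, and so on, and none of these numbers can be increased. Thus, for every $d\ge2$, the number of neurons needed on compact subsets of $\R^d$ of dimension $D<1$ is in the worst case exactly
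$$\left\lfloor \log_2\frac{1}{1-D}\right\rfloor+1 .$$
The upper bound follows from an exact representation
\begin{equation} \label{eq:rep}
f(x)=\sum_{i=1}^{r} g_i(W_ix),\qquad x\in K,
\end{equation}
with continuous $g_i\colon\R^k\to\R$ and $k\times d$ matrices $W_i$ independent of $f$. It has the shape of Kolmogorov's superposition theorem \cite{Kolmogorov}, but the inner maps are linear and may be drawn at random. We prove it below dimension $k(1-2^{-r})$, so it applies to sets of any dimension once $k$ is large enough. For example, on a compact $D$-dimensional submanifold, where a single term requires $2D+1$ linear forms in general, $\lfloor\log_2(D+1)\rfloor+1$ terms with $D+1$ forms each suffice, and this number of terms is optimal.

Section 2 contains the representation theorem, and Section 3 the sets which show that it is sharp. Section 4 treats sets of dimension $k$ and above. There we show, in particular, that the theorem of \cite{GI} for a line extends to plane algebraic curves of degree $m$, with $m$ neurons.

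\section{The main theoretical result}

We first fix the notation. For a bounded set $X\subset\R^d$, let $N(X,\delta)$ be the least number of sets of diameter at most $\delta$ which cover $X$. The lower and upper \emph{box dimensions} of $X$ are the lower and upper limits of $\log N(X,\delta)/\log(1/\delta)$ as $\delta\to0$. The \emph{packing dimension} $\dim_P X$ is the infimum of the numbers $s$ such that $X$ is a countable union of sets of upper box dimension at most $s$ (see \cite{Mattila}). The Hausdorff dimension is denoted by $\dim_H$.

For $k\times d$ matrices $W_1,\dots,W_r$, let $\cR(W_1,\dots,W_r)$ be the subspace of $C(K)$ formed by the sums in (\ref{eq:rep}) with continuous $g_i$. Measures are finite, real and Borel. We write $\|\mu\|$ for the total variation of $\mu$, and $W\mu$ for its image under $W$. The words ``almost all'' refer to Lebesgue measure on the matrix entries.

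\begin{theorem} \label{thm:main}
Let $k$ and $r$ be positive integers and put $t:=k(1-2^{-r})$. Let $K\subset\R^d$ be a compact set such that either $\dim_P K<t$ or
\begin{equation} \label{eq:content}
\liminf_{\delta\to0}\delta^{t}N(K,\delta)=0 .
\end{equation}
Then almost all $k\times d$ matrices $W_1,\dots,W_r$ have the following properties. Every $f\in C(K)$ has a representation \textup{(\ref{eq:rep})} with continuous functions $g_i$ satisfying $\|g_i\|_\infty\le2^r\|f\|_\infty$, and every measure $\mu$ on $K$ satisfies
\begin{equation} \label{eq:measures}
\|\mu\|\le\sum_{i=1}^{r}2^{r-i}\|W_i\mu\| .
\end{equation}
\end{theorem}

\begin{proof}
Assume first that (\ref{eq:content}) holds. Put $K_0:=K$ and
$$K_i:=\{x\in K_{i-1} : W_ix=W_iy \text{ for some } y\in K_{i-1},\ y\ne x\},\qquad i=1,\dots,r.$$
For $\rho>0$, define $K_i^\rho$ by the same recursion, starting from $K_0^\rho:=K$, with $|x-y|\ge\rho$ in place of $y\ne x$. These sets are compact and they increase as $\rho$ decreases. By induction on $i$, we have $K_i=\bigcup_{j\ge1}K_i^{1/j}$. In particular, $K_i$ is a Borel set.

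At the first stage we show that $K_r$ is empty for almost all matrices. It is enough to prove this for $K_r^\rho$ with $\rho$ fixed. The sets do not change when the matrices are multiplied by a positive number, so we may take all entries to be independent and uniformly distributed on $[-1,1]$. Then the operator norm of each $W_i$ is at most $L:=\sqrt{kd}$.

Let $0<\delta\le\rho/4$. Choose a set $S_0\subset K$ of at most $N(K,\delta)$ points and a map $s\colon K\to S_0$ with $|x-s(x)|\le\delta$ for all $x$. Define
$$S_i:=\{a\in S_{i-1} : |a-b|\ge\rho/2 \text{ and } |W_i(a-b)|\le2L\delta \text{ for some } b\in S_{i-1}\}.$$
If $|x-y|\ge\rho$ and $W_ix=W_iy$, then $a=s(x)$ and $b=s(y)$ satisfy both inequalities in this definition. Hence $s(K_i^\rho)\subset S_i$ by induction.

A vector $z$ with $|z|\ge\rho/2$ has a coordinate with $|z_l|\ge\rho/(2\sqrt d)$. For a row $w$ of $W_i$, conditioning on all its entries except the $l$-th gives $\mathbb{P}(|w\cdot z|\le2L\delta)\le2L\delta/|z_l|$. The rows are independent, so
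$$\mathbb{P}(|W_iz|\le2L\delta)\le p:=\bigl(4L\sqrt d\,\delta/\rho\bigr)^k .$$
Let $n_i$ be the number of points of $S_i$. The set $S_{i-1}$ depends only on $W_1,\dots,W_{i-1}$. Summing over pairs of its points, we obtain
$$\mathbb{E}(n_i\mid W_1,\dots,W_{i-1})\le p\,n_{i-1}^2 .$$
We now apply Jensen's inequality with the concave function $u\mapsto u^{1/2^i}$ and take expectations:
$$\mathbb{E}\,n_i^{1/2^i}\le p^{1/2^i}\,\mathbb{E}\,n_{i-1}^{1/2^{i-1}} .$$
Since $n_r$ is a nonnegative integer, these inequalities give
$$\mathbb{P}(S_r\ne\emptyset)\le\mathbb{E}\,n_r^{1/2^r}\le p^{1-2^{-r}}n_0\le\bigl(4L\sqrt d/\rho\bigr)^t\,\delta^tN(K,\delta).$$
By (\ref{eq:content}), the event $K_r^\rho\ne\emptyset$ is contained in events of arbitrarily small probability. This completes the first stage.

At the second stage we fix matrices for which $K_r=\emptyset$ and prove (\ref{eq:measures}). The Borel sets $A_i:=K_{i-1}\setminus K_i$, $i=1,\dots,r$, form a partition of $K$. Let $\mu_i$ be the restriction of $\mu$ to $K_{i-1}$, and put $m_i:=|\mu|(A_1\cup\dots\cup A_i)$, $m_0:=0$. Thus $\|\mu-\mu_i\|=m_{i-1}$.

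No point of $A_i$ shares its image under $W_i$ with another point of $K_{i-1}$. Therefore $(W_i\mu_i)(W_iB)=\mu(B)$ for every compact $B\subset A_i$, and disjoint compact subsets of $A_i$ have disjoint images. By the Hahn decomposition and inner regularity,
$$|\mu|(A_i)\le\|W_i\mu_i\|\le\|W_i\mu\|+m_{i-1}.$$
Hence $m_i\le2m_{i-1}+\|W_i\mu\|$. Since $m_r=\|\mu\|$, this gives (\ref{eq:measures}).

If instead $\dim_PK<t$, then, by taking closures and finite unions, we can write $K$ as an increasing union of compact sets $X_j$ of upper box dimension less than $t$. Each $X_j$ satisfies (\ref{eq:content}). So for almost all matrices, (\ref{eq:measures}) holds for all measures on all the sets $X_j$. The restrictions to $X_j$ of a measure $\mu$ on $K$ converge to $\mu$ in total variation, and (\ref{eq:measures}) follows for $\mu$.

Finally, consider the operator
\begin{equation} \label{eq:T}
T\colon C(W_1K)\times\dots\times C(W_rK)\to C(K),\qquad T(g_1,\dots,g_r):=\sum_{i=1}^r g_i\circ W_i,
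\end{equation}
where the product has the maximum norm. Its adjoint is $T^*\mu=(W_1\mu,\dots,W_r\mu)$, and (\ref{eq:measures}) gives $\|T^*\mu\|\ge2^{1-r}\|\mu\|$. A bounded operator between Banach spaces is onto if and only if its adjoint is bounded below; if $c$ is such a lower bound, the image of the open unit ball contains the open ball of radius $c$ \cite[Theorem 4.13]{Rudin}. This provides functions $g_i$ with the required bound, and Tietze's theorem extends them to $\R^k$.
\end{proof}

We now return to the networks (\ref{eq:net}). Fix $\lambda>0$ and let $\sigma$ be the function of \cite[Theorem 2.1]{GI} with $\alpha=1$. It is infinitely differentiable and sigmoidal, it is strictly increasing on $(-\infty,1)$, and on $[1,\infty)$ it differs by at most $\lambda$ from a strictly increasing function. On any interval of length one, every continuous function of $u$ is a uniform limit of functions $c_0+c_1\sigma(u-\theta)$.

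\begin{corollary} \label{cor:net}
Let $K\subset\R^d$ be a compact set of packing dimension or lower box dimension less than $1-2^{-r}$. Then almost all weights $w_1,\dots,w_r$ with $|w_i|\operatorname{diam}K\le1$ have the following property. For every $f\in C(K)$ and $\varepsilon>0$ there are numbers $c_0,\dots,c_r$ and $\theta_1,\dots,\theta_r$ such that
$$\Bigl|f(x)-c_0-\sum_{i=1}^rc_i\,\sigma(w_i\cdot x-\theta_i)\Bigr|<\varepsilon,\qquad x\in K.$$
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} with $k=1$ gives $f(x)=\sum_i g_i(w_i\cdot x)$. The values of $w_i\cdot x$ on $K$ lie in an interval of length one. On that interval we approximate $g_i$ within $\varepsilon/r$ by one neuron and a constant.
\end{proof}

\begin{remark}
Two ingredients of the proof of Theorem \ref{thm:main} are known. A single step from $K_0^\rho$ to $K_1^\rho$ corresponds to the self-intersection theorem of \cite{Sauer}, which bounds the dimension of the set of double points by $2D-k$ when $K$ has dimension $D$. The passage from successive removal of points to exact representation goes back to \cite{Sternfeld, Sproston}. What we add is to seek the next coincidence only among the points that have survived so far, with a new independent matrix. The deficit $k-D$ then doubles at each step, and the fractional moments carry out this doubling with no loss in the exponent.
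\end{remark}

\begin{remark}
Inequality (\ref{eq:measures}) is a stable Cram\'er--Wold theorem with finitely many projections. A probability distribution on $K$ is determined by $r$ of its $k$-dimensional marginals, and it depends on them in a Lipschitz way in total variation, with a constant that depends only on $r$.
\end{remark}

\section{Explicit construction of the extremal sets}

In this section we show that (\ref{eq:content}) cannot be weakened even to the boundedness of $\delta^tN(K,\delta)$. This remains so if we ask only for approximation, let the matrices depend on the target function, and admit discontinuous outer functions.

\begin{theorem} \label{thm:sharp}
Let $d\ge k+1$ and $t=k(1-2^{-r})$. There are a compact set $K\subset\R^d$ and a continuous function $f\colon K\to\{-1,1\}$ such that
\begin{equation} \label{eq:fail}
\sup_{x\in K}\Bigl|f(x)-\sum_{i=1}^rg_i(W_ix)\Bigr|\ge1
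\end{equation}
for all $k\times d$ matrices $W_i$ and all functions $g_i\colon\R^k\to\R$. The set $K$ can be chosen to have any one of the following properties:
\begin{enumerate}
\item $N(K,\delta)\le C\delta^{-t}$ for some constant $C$ and all $0<\delta\le1$;
\item $K$ is a finite union of pairwise disjoint $D$-dimensional cubes, where $D$ is any given integer with $t\le D\le k$;
\item $\dim_HK=0$.
\end{enumerate}
\end{theorem}

We work in a subspace of dimension $k+1$ and restrict the matrices to it, so we may assume that $d=k+1$. Put $q:=2^r$. The proof takes five steps.

\textbf{Step 1.} \textit{Choosing finitely many axes.}

Take unit vectors $a_1,\dots,a_{rk+1}\in\R^{k+1}$, any $k+1$ of which are linearly independent. A unit vector is orthogonal to at most $k$ of them. Hence the continuous function
$$(e_1,\dots,e_r)\mapsto\max_l\min_i|a_l\cdot e_i|$$
is positive on $r$-tuples of unit vectors. Let $c>0$ be its minimum, and set $R:=q/c$.

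\textbf{Step 2.} \textit{Thin sets which contain a translate of every $q$-point configuration.}

We construct compact sets $E_0,\dots,E_{q-1}\subset\R^k$ such that for any $p_0,\dots,p_{q-1}\in[-R,R]^k$ there is $z\in\R^k$ with
\begin{equation} \label{eq:translate}
z+p_j\in E_j,\qquad j=0,\dots,q-1 .
\end{equation}
Sets of this kind originate with Erd\H{o}s and Kakutani \cite{Erdos}; related digit constructions are used in \cite{Keleti}.

Split the positive integers into classes $I_0,\dots,I_{q-1}$, to be specified in Step 5, and put
$$C_j:=\Bigl\{\sum_{l\ge1,\ l\notin I_j}b_l2^{-l} : b_l\in\{0,1\}\Bigr\},\qquad E_j:=\bigl((C_j+\mathbb{Z})\cap[-R,R+1]\bigr)^k .$$
It suffices to verify (\ref{eq:translate}) in one coordinate. Suppose first that all $p_j$ are integer multiples of $2^{-n}$. We choose the binary digits of $z=\sum_{l=1}^nz_l2^{-l}$ in the order $l=n,n-1,\dots,1$. The $l$-th digit of the fractional part of $z+p_j$ depends only on $p_j$ and $z_l,\dots,z_n$, and it changes when $z_l$ changes. We choose $z_l$ so that this digit is zero for the unique $j$ with $l\in I_j$. At the end, the fractional part of $z+p_j$ belongs to $C_j$ for every $j$, and (\ref{eq:translate}) holds.

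For general $p_j$ we approximate them by dyadic numbers in $[-R,R]$ and take a convergent subsequence of the corresponding numbers $z\in[0,1]$. Its limit satisfies (\ref{eq:translate}), since the sets $E_j$ are closed.

\textbf{Step 3.} \textit{Definition of $K$ and $f$.}

Write $j\in\{0,\dots,q-1\}$ as $j=\sum_{i=1}^r\epsilon_i(j)2^{i-1}$ with $\epsilon_i(j)\in\{0,1\}$, and put $\chi(j):=(-1)^{\epsilon_1(j)+\dots+\epsilon_r(j)}$. On the set
$$K^0:=\bigcup_{j=0}^{q-1}E_j\times\{j\}\subset\R^k\times\R$$
define $f(y,j):=\chi(j)$. Let $K$ be the union of $rk+1$ pairwise disjoint congruent copies of $K^0$, the $l$-th copy being placed so that its last coordinate axis has direction $a_l$. We transfer $f$ to each copy. The resulting function is locally constant on $K$.

\textbf{Step 4.} \textit{Finding a parallelepiped in $K$.}

Let $W_i$ and $g_i$ be arbitrary. The kernel of $W_i$ contains a unit vector $e_i$. Choose $l$ with $|a_l\cdot e_i|\ge c$ for all $i$, and use the coordinates of the $l$-th copy. In these coordinates a multiple of $e_i$ has the form
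$$v_i=(u_i,2^{i-1}),\qquad |u_i|\le2^{i-1}/c .$$
The points $p_j:=\sum_i\epsilon_i(j)u_i$ lie in $[-R,R]^k$. With $z$ as in (\ref{eq:translate}), all the points
$$x_j:=(z,0)+\sum_{i=1}^r\epsilon_i(j)v_i=(z+p_j,\,j)$$
belong to $K$. If $j$ and $j'$ differ only in the digit $\epsilon_i$, then $W_ix_j=W_ix_{j'}$ and $\chi(j)=-\chi(j')$. Consequently $\sum_j\chi(j)g_i(W_ix_j)=0$ for each $i$, and
$$\sum_{j=0}^{q-1}\chi(j)\Bigl(f(x_j)-\sum_{i=1}^rg_i(W_ix_j)\Bigr)=q .$$
This proves (\ref{eq:fail}). Note that Steps 3 and 4 apply to any compact sets $E_j$ with the property (\ref{eq:translate}).

\textbf{Step 5.} \textit{Estimating the size of $K$.}

For (1), let $I_j$ be the residue class of $j$ modulo $q$. At most $n(1-1/q)+1$ of the first $n$ positions lie outside $I_j$. Thus $C_j$ is covered by at most $2^{n(1-1/q)+1}$ intervals of length $2^{-n}$, and $E_j$ by $O(2^{nt})$ cubes of side $2^{-n}$.

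For (2), observe that $D\ge t$ means $q(k-D)\le k$. Choose disjoint subsets $J_0,\dots,J_{q-1}$ of $\{1,\dots,k\}$, each with $k-D$ elements, and replace the sets of Step 2 by the cubes
$$E_j:=\{y\in[-2R,2R]^k : y_l=0\text{ for all }l\in J_j\}.$$
Then (\ref{eq:translate}) holds with $z_l:=-(p_j)_l$ for $l\in J_j$, and $z_l:=0$ for the remaining $l$.

For (3), let $I_j$ consist of the integers in the intervals $[n!,(n+1)!)$ with $n\ge1$ and $n\equiv j\pmod q$. For each such $n$, the set $E_j$ is covered by $O(2^{k\cdot n!})$ cubes of side $2^{1-(n+1)!}$. Hence $\dim_HE_j=0$ for all $j$, and $\dim_HK=0$.

Theorem \ref{thm:sharp} is proved.

\medskip

Let $\nu_k(K)$ be the least $r\ge1$ for which the union of all the spaces $\cR(W_1,\dots,W_r)$ is dense in $C(K)$, and put $\nu_k(K):=\infty$ if there is no such $r$. By the theorem of \cite{GI}, $\nu_1(K)$ is the least number of neurons for which the networks (\ref{eq:net}) are dense in $C(K)$ with some continuous activation function.

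\begin{corollary} \label{cor:formula}
Let $d\ge k+1$ and $0\le D<k$. Then
$$\max\{\nu_k(K) : K\subset\R^d\text{ compact},\ \dim_PK\le D\}=\left\lfloor\log_2\frac{k}{k-D}\right\rfloor+1 .$$
The same holds for either box dimension. If $D$ is an integer, the maximum is attained by a smooth $D$-dimensional submanifold with boundary.
\end{corollary}

\begin{proof}
The right-hand side is the least $r$ with $D<k(1-2^{-r})$. Apply Theorem \ref{thm:main} with this $r$ and, if $r>1$, Theorem \ref{thm:sharp} with $r-1$.
\end{proof}

\begin{remark} \label{rem:infinite}
The number $\nu_k$ is invariant under similarities and, by Tietze's theorem, monotone under inclusion. Take small copies of the sets of Theorem \ref{thm:sharp} for $r=1,2,\dots$, accumulating at one point, and add that point. From (3) we obtain a compact set of Hausdorff dimension zero with $\nu_k=\infty$. Hence the Hausdorff dimension cannot be used in Theorem \ref{thm:main}. From (2) with $D=k=1$ we obtain a compact plane set of finite length with $\nu_1=\infty$.
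\end{remark}

\section{The number of neurons on sets of larger dimension}

By Remark \ref{rem:infinite}, at dimension $k$ the number $\nu_k(K)$ may be infinite. For algebraic sets it is finite, and the degree takes over the role of the dimension. The following theorem was proved for $m=2$ by Gr\"ochenig and Jaming \cite{Grochenig}, in the dual form of a uniqueness theorem for measures.

\begin{theorem} \label{thm:algebraic}
Let a compact set $K\subset\R^{k+1}$ lie in the zero set of a real polynomial $P$ of degree $m\ge1$. Then $\cR(W_1,\dots,W_m)$ is dense in $C(K)$ for almost all $k\times(k+1)$ matrices $W_1,\dots,W_m$. In general this is false for $m-1$ matrices.
\end{theorem}

\begin{proof}
Let $P_m$ be the homogeneous part of $P$ of degree $m$. For $v_1,\dots,v_m\in\R^{k+1}$ and $n\ge0$, let $\Delta_n(v_1,\dots,v_m)$ be the determinant of the linear map
$$h\mapsto P_m(\partial)\bigl[(v_1\cdot\xi)\cdots(v_m\cdot\xi)\,h(\xi)\bigr]$$
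on the homogeneous polynomials of degree $n$ in $\xi\in\R^{k+1}$. We claim that the polynomial $\Delta_n$ is not identically zero. Take $v_1=\dots=v_m=v$ with $P_m(v)\ne0$. Write a nonzero $h$ as $(v\cdot\xi)^jh_0$, where $v\cdot\xi$ does not divide $h_0$. By the Leibniz rule, the image of $h$ equals
$$\frac{(m+j)!}{j!}\,P_m(v)\,(v\cdot\xi)^jh_0$$
plus a multiple of $(v\cdot\xi)^{j+1}$, so it is nonzero. This proves the claim.

Now let $v_i$ be the vector of signed $k\times k$ minors of $W_i$. It is a polynomial function of $W_i$, it takes all values in $\R^{k+1}$, and it spans the kernel of $W_i$ when it is nonzero. Thus for almost all matrices the vectors $v_i$ are nonzero and pairwise nonparallel, and $\Delta_n(v_1,\dots,v_m)\ne0$ for every $n$.

Fix such matrices, and suppose that a nonzero measure $\mu$ on $K$ annihilates $\cR(W_1,\dots,W_m)$. By the Weierstrass theorem there is a least $n$ such that $\mu$ has a nonzero moment of order $n$. Then
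$$H(\xi):=\int(\xi\cdot x)^n\,d\mu(x)$$
is a nonzero homogeneous polynomial. If $v_i\cdot\xi=0$, then $\xi\cdot x$ is a function of $W_ix$, and so $H(\xi)=0$. It follows that $n\ge m$ and $H=(v_1\cdot\xi)\cdots(v_m\cdot\xi)h$, where $h\ne0$ is homogeneous of degree $n-m$. On the other hand,
$$P_m(\partial)H(\xi)=\frac{n!}{(n-m)!}\int P_m(x)(\xi\cdot x)^{n-m}\,d\mu(x).$$
All moments of order less than $n$ vanish, so $P_m$ may be replaced by $P$ under the integral sign. The integral is therefore zero, which contradicts $\Delta_{n-m}\ne0$. Density follows from the Hahn--Banach theorem.

For the last assertion take $K=[-1,1]^k\times\{0,\dots,m-1\}$, which lies on $m$ hyperplanes. For a nonempty open set of matrices $W_1,\dots,W_{m-1}$, the kernels contain vectors $(u_i,1)$ with $|u_i|<1/m$. The sums of all subfamilies of these vectors lie in $K$. The alternating sum of Step 4 shows that $\cos\pi x_{k+1}$ is at distance at least one from $\cR(W_1,\dots,W_{m-1})$.
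\end{proof}

In particular, $m$ neurons with fixed weights suffice on every compact part of a plane algebraic curve of degree $m$.

We turn to sets of dimension greater than $k$. For $k=1$ and fixed directions, the next statement follows from the results of Vitushkin and Henkin \cite{Vitushkin}. We need it when the matrices vary, and we use the classical method of differential equations (compare Buck \cite{Buck}).

\begin{theorem} \label{thm:surface}
If a compact set $K\subset\R^d$ contains a $C^\infty$ submanifold of dimension $k+1$, then $\nu_k(K)=\infty$.
\end{theorem}

\begin{proof}
Let $U$ be the open unit ball of $\R^{k+1}$, and let $\varphi\colon\overline U\to K$ be a smooth embedding. Fix $r$. It suffices to show that the functions $F(u)=\sum_{i=1}^rg_i(W_i\varphi(u))$, with arbitrary matrices $W_i$ and polynomials $g_i$, are not dense in $C(\overline U)$.

Choose $n$ so large that
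$$M:=\binom{n+k+1}{k+1}>M':=r\binom{n+k}{k}.$$
By the chain rule, the vector $(\partial^\beta F(u))_{|\beta|\le n}$ is the product of an $M\times M'$ matrix $A(u)$ and the vector of the values $(\partial^\gamma g_i)(W_i\varphi(u))$, $|\gamma|\le n$. The entries of $A$ are polynomials of degree at most $n$ in the derivatives of $\varphi$ of order at most $n$. Their coefficients depend only on the matrices $W_i$.

Let $s$ be the maximal rank of $A(u)$ on $U$, so that $1\le s\le M'<M$. Take an $s\times s$ minor which is not identically zero, and adjoin one more row. Since all minors of order $s+1$ vanish, expansion by cofactors gives a linear relation between these $s+1$ rows of $A(u)$, valid on $U$. Its coefficients $a_\beta(u)$ are signed $s\times s$ minors, and one of them is the chosen minor. Thus $\Lambda:=\sum_\beta a_\beta\partial^\beta$ is a nonzero operator with $\Lambda F=0$. Whatever the matrices $W_i$ are, $\Lambda$ belongs to the finite-dimensional space $\cL$ of operators of order at most $n$ whose coefficients are polynomials of degree at most $nM'$ in the above derivatives of $\varphi$.

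Next we find a polynomial $f$ such that $\Lambda f\not\equiv0$ for every nonzero $\Lambda\in\cL$. We successively choose distinct points of $U$ and prescribe $n$-jets at them. If some nonzero $\Lambda\in\cL$ annihilates all the jets prescribed so far, we take a new point at which a coefficient of $\Lambda$ is nonzero, and prescribe there a jet which $\Lambda$ does not annihilate. Each choice lowers the dimension of the space of annihilating operators, so this space eventually becomes zero. Hermite interpolation then gives $f$.

Suppose that functions $F_j$ of the above form converge uniformly to $f$. Choose $\Lambda_j\in\cL$ of norm one with $\Lambda_jF_j=0$. Along a subsequence, $\Lambda_j\to\Lambda\ne0$. For every $\psi\in C_c^\infty(U)$,
$$\int(\Lambda f)\,\psi=\int f\,\Lambda^*\psi=\lim_{j\to\infty}\int F_j\,\Lambda_j^*\psi=0,$$
where the star denotes the formal adjoint. Hence $\Lambda f\equiv0$, a contradiction.
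\end{proof}

\begin{corollary} \label{cor:semialgebraic}
Let $K\subset\R^d$ be compact and semialgebraic. Then $\nu_k(K)<\infty$ if and only if $\dim K\le k$, and in that case the matrices can be fixed in advance. In particular, single hidden layer networks of some fixed size can be dense in $C(K)$ if and only if $\dim K\le1$.
\end{corollary}

\begin{proof}
We use three standard facts \cite{Bochnak}. A semialgebraic set is a finite union of smooth submanifolds, the largest dimension of which is its dimension. A linear map does not increase this dimension. A semialgebraic subset of $\R^{k+1}$ of dimension at most $k$ lies in the zero set of a nonzero polynomial.

If $\dim K>k$, Theorem \ref{thm:surface} applies. If $\dim K\le k$, then $\dim_PK\le k<(k+1)(1-2^{-r})$ as soon as $2^r>k+1$. Theorem \ref{thm:main} gives $(k+1)\times d$ matrices $V_1,\dots,V_r$ such that every $f\in C(K)$ equals $\sum_i g_i(V_ix)$ with continuous $g_i$. It remains to approximate each $g_i$ on $V_iK$ by means of Theorem \ref{thm:algebraic}.
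\end{proof}

For arbitrary compact sets there is no such converse. Indeed, Kolmogorov's theorem provides a topological $n$-cube $K\subset\R^{2n+1}$ with $\nu_1(K)\le2n+1$. Our last result shows that such examples depend on exceptional weights.

\begin{theorem} \label{thm:large}
Let $K\subset\R^d$ be compact and let $r\ge1$. For almost all $k\times d$ matrices $W_1,\dots,W_r$ the following hold:
\begin{enumerate}
\item if $\dim_HK>k$, then $\cR(W_1,\dots,W_r)\ne C(K)$;
\item if $\dim_HK>2k$, then $\cR(W_1,\dots,W_r)$ is not dense in $C(K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
This time we take the entries to be independent standard Gaussian variables. We write $\|\tau\|_2$ for the $L^2$ norm of the density of a measure $\tau$, with the value $\infty$ if there is no density. For a Gaussian $m\times d$ matrix $V$ we have $\mathbb{E}\,e^{i\xi\cdot Vz}=e^{-|\xi|^2|z|^2/2}$. Hence the theorems of Plancherel and Tonelli give, for a positive measure $\tau$,
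\begin{equation} \label{eq:energy}
\mathbb{E}\,\|V\tau\|_2^2=(2\pi)^{-m/2}\mathcal{I}_m(\tau),\qquad \mathcal{I}_m(\tau):=\iint\frac{d\tau(x)\,d\tau(y)}{|x-y|^m}.
\end{equation}
This is the usual energy method for projections \cite{Mattila}. By Frostman's lemma, $K$ carries a probability measure $\mu$ with $\mathcal{I}_k(\mu)<\infty$, and in case (2) also with $\mathcal{I}_{2k}(\mu)<\infty$.

By dominated convergence, there are finite Borel partitions $\mathcal{Q}_n$ of $K$ so fine that $\sum_{Q\in\mathcal{Q}_n}\mathcal{I}_k(\mu|_Q)\le2^{-n}$. By (\ref{eq:energy}), the quantities
$$e_n:=\sum_{i=1}^r\sum_{Q\in\mathcal{Q}_n}\|W_i(\mu|_Q)\|_2^2$$
have summable expectations, so almost surely they are finite and tend to zero. In case (2), the image of $\mu$ under $x\mapsto(W_ix,W_jx)$ also has a density in $L^2(\R^{2k})$ almost surely, for all $i\ne j$. Fix matrices with these properties, and a ball $B\subset\R^k$ which contains all the sets $W_iK$.

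Let $0\le\tau\le\mu$. Averaging over independent random signs on the sets $Q\in\mathcal{Q}_n$, we find Borel functions $\phi_n\colon K\to\{-1,1\}$ with
\begin{equation} \label{eq:signs}
\sum_{i=1}^r\|W_i(\phi_n\tau)\|_2^2\le\sum_{i=1}^r\sum_{Q\in\mathcal{Q}_n}\|W_i(\tau|_Q)\|_2^2\le e_n .
\end{equation}
For $\tau=\mu$, the Cauchy--Schwarz inequality on $B$ gives $\|W_i(\phi_n\mu)\|\to0$, while $\|\phi_n\mu\|=1$. Thus the adjoint of the operator (\ref{eq:T}) is not bounded below, and (1) follows.

For (2) we first remove the parts of $\mu$ over which a marginal density is small. Put $\eta:=1/(2r|B|)$, where $|B|$ is the volume of $B$. Let $i$ run through $1,\dots,r$ cyclically. At each step, delete from the current measure its part lying over the set where the density of its image under $W_i$ belongs to $(0,\eta)$. For a fixed $i$ these subsets of $B$ are disjoint up to null sets, since the density stays zero on each of them after the deletion. Hence the total deleted mass is at most $r\eta|B|=1/2$. In the limit we obtain a measure $0\le\tau\le\mu$ of mass at least $1/2$. The densities decrease during this process, so the density $p_i$ of $W_i\tau$ takes values in $\{0\}\cup[\eta,\infty)$ almost everywhere.

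Consider the operator
$$S\colon\bigoplus_{i=1}^rL^2(W_i\tau)\to L^2(\tau),\qquad S(g_1,\dots,g_r):=\sum_{i=1}^rg_i\circ W_i .$$
We show that its range is closed by a compactness argument familiar from additive regression \cite{Breiman}. The diagonal blocks of $S^*S$ are identities. For $i\ne j$, let $p_{ij}$ be the joint density of $(W_ix,W_jx)$ under $\tau$. The corresponding block is an integral operator with kernel $p_{ij}(y,z)/(p_i(y)p_j(z))$. The square of its Hilbert--Schmidt norm is
$$\iint_{p_i(y)p_j(z)>0}\frac{p_{ij}(y,z)^2}{p_i(y)p_j(z)}\,dy\,dz\le\eta^{-2}\|p_{ij}\|_2^2<\infty .$$
So $S^*S$ is the identity plus a compact operator. It is therefore bounded below on $(\ker S)^\perp$, and $S$ has closed range.

The $i$-th component of $S^*\phi_n$ is the density of $W_i(\phi_n\tau)$ divided by $p_i$. By (\ref{eq:signs}), $\|S^*\phi_n\|^2\le e_n/\eta\to0$, whereas $\|\phi_n\|_{L^2(\tau)}^2\ge1/2$. Hence $S$ is not onto, and some nonzero $\psi\in L^2(\tau)$ is orthogonal to its closed range. The nonzero measure $\psi\tau$ annihilates $\cR(W_1,\dots,W_r)$, which proves (2).
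\end{proof}

\begin{remark}
Two questions are left open. We do not know whether $2k$ can be replaced by $k$ in the second part of Theorem \ref{thm:large}. Also, although the activation function in Corollary \ref{cor:net} is computable by the algorithm of \cite{GI} and the weights can be drawn at random, the outer functions in Theorem \ref{thm:main} are obtained by duality. Our proof gives no estimate of their moduli of continuity, and hence no bound on the thresholds $\theta_i$.
\end{remark}

\end{document}
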